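# The Cost of Collusion Resistance in Online Auctions for Digital Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef, Hildrum and Wu [1] introduced online auctions for digital goods and asked whether they can be protected against small coalitions. Call an auction $(t,\delta)$-truthful if, on every input, with probability at least $1-\delta$ there is no coalition of at most $t$ bidders that can raise its total utility. We study such auctions for $t\ge2$ and valuations in a known range $[1,h]$, on inputs whose optimal fixed price revenue is at least $\alpha h$.

For any constant $c>1$, with $\delta$ small enough and $h$ large enough in terms of $c$, the least $\alpha$ that permits competitive ratio $c$ is $\Theta(t\log h/\delta)$. Offline, $\alpha=t/\delta$ already permits a constant ratio. For constant $\alpha$ and $t$, and $\delta\le(\ln\ln h)^{-2}$, the optimal online ratio is $(1+o(1))\min\{\ln h,\ \ln\ln h+\ln(1/\delta)\}$, which can be exponentially larger than the offline ratio.

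## 1 Introduction

A seller who does not know the market has to learn a price from the bids. In an incentive-compatible auction, a bid has no effect on the price offered to the person who made it. It does affect the prices offered to others. An early bidder can therefore misreport to help a later one, and the two can share the savings.

Competitive auctions for goods in unlimited supply originate with Goldberg et al. [9]. Bar-Yossef et al. [1] defined the online version, where each bid is answered before the next is seen. Their benchmark is the optimal fixed price revenue $\mathcal F$. For valuations in $[1,h]$ and inputs with $\mathcal F\ge9h$, they obtained competitive ratio $\exp(O(\sqrt{\log\log h}))$. Methods from online learning later gave constant ratios [3], an additive loss of only $O(h)$ [2], and losses that scale with the optimal price [4]. These results assume that bidders act alone. Bar-Yossef et al. left small-scale collusion as an open problem.

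For offline auctions, Goldberg and Hartline [8] showed that perfect resistance to coalitions with side payments essentially forces the seller to post prices in advance. They also showed that this obstacle disappears if resistance is required only with high probability. Their auction rounds its statistics at random, so that usually no few bidders can move the price. With this technique, $\mathcal F\ge th/\delta$ is enough for a constant ratio against coalitions of size $t$ with failure probability $\delta$.

We show that online auctions cannot match this, and we determine the shortfall. For small $\delta$ and large $h$, a constant ratio requires $\mathcal F=\Omega(th\log h/\delta)$. Conversely, we give an online auction that earns $(1-\epsilon)\mathcal F-O_\epsilon(th\log h/\delta)$ on every input.

We also treat smaller markets. Suppose, as in [1], that $\mathcal F\ge\alpha h$ for a constant $\alpha$, and take $t=2$ and $\delta=(\ln\ln h)^{-2}$. Then the optimal online ratio is $(1+o(1))\ln\ln h$, whereas the offline ratio is $O(\log\log\log h)$. If instead $\delta$ is fixed and $h$ grows, a trivial strategy is optimal up to a factor $O(\log^2(1/\delta))$: with probability $\delta$ run an unprotected auction, and otherwise post a fixed price. To our knowledge, the only earlier obstacle for this notion was the posted price characterization, which concerns $\delta=0$.

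The extra logarithm comes from timing. An online seller must protect both the choice of a new price and the moment at which it takes effect. We show that the influences of the high bidders on their immediate successors have a small sum. We then construct a random arrival schedule on which this sum controls the influence of every high bidder on all later ones. Low bids provide about $\log h$ time scales for the schedule.

The closest technique is that of Cohen et al. [5], who use shrinking time intervals to prove a logarithmic lower bound for differentially private counting. Our schedule shares this idea. Their bound does not transfer, because a collusion-resistant auction may react to any manipulation that is unprofitable. The answers also differ. Private threshold monitoring over $T$ steps is possible once the threshold is of order $\min\{\log T,1/\delta\}$ [5], while here the logarithm and $1/\delta$ multiply. Differential privacy gives a different kind of protection against collusion, which bounds a coalition's expected gain without eliminating it [11].

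Section 2 gives the definitions, and Section 3 proves the lower bound. Section 4 presents two simple auctions, the offline auction used for comparison, and the matching online auction.

## 2 Preliminaries

### 2.1 The Model

There are $n$ bidders, whose valuations $v_i$ and bids $b_i$ lie in $[1,h]$. The seller knows $h$. An incentive-compatible online auction is bid-independent [1, Proposition 2.1]: it draws a random seed, and offers bidder $i$ a price $s_i\ge0$ determined by the seed and $b_1,\dots,b_{i-1}$. If $b_i\ge s_i$, the bidder pays $s_i$ and has utility $v_i-s_i$. Otherwise her utility is zero. In an offline auction, $s_i$ may depend on all bids except $b_i$.

Fix the seed and the valuations. A set of bidders has a *profitable deviation* if, with everyone else truthful, some choice of their bids gives them a strictly larger total utility than truthful bidding.

DEFINITION 2.1. *An auction is $(t,\delta)$-truthful if, for every valuation sequence, the probability that some set of at most $t$ bidders has a profitable deviation is at most $\delta$.*

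This is the high-probability notion of [8], in the form that random rounding provides. A single event of probability $1-\delta$ protects against all small coalitions, even those that form after learning the seed. Our lower bound uses this order of quantifiers, and it counts gains of any size.

An auction is *$(t,\delta)$-stable* if, for every bid sequence, with probability at least $1-\delta$ no set of at most $t$ bidders can change the price of any of its members by changing their own bids. Stability implies $(t,\delta)$-truthfulness.

We take pricing functions to be Borel. Sets defined by the existence of a deviation are then analytic, and so measurable.

### 2.2 Competitive Analysis

Let $R$ be the revenue under truthful bidding, and let $\mathcal F=\max_p\, p\cdot|\{i:v_i\ge p\}|$. Note that $\mathcal F\ge n$. An auction is *$c$-competitive above $\alpha$* if $E[R]\ge\mathcal F/c$ whenever $\mathcal F\ge\alpha h$.

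For $h\ge3$, $\alpha\ge1$, $t\ge2$ and $0<\delta\le1/2$, let $c^*$ be the infimum of the ratios achievable above $\alpha$ by $(t,\delta)$-truthful online auctions. Our bounds are in terms of
$$\Lambda=\min\Big\{h,\ \frac{t\ln h}{\alpha\delta}\Big\}.$$
We write $\ln^+x=\max\{0,\ln x\}$. The lower bound holds even if the auction knows $n$, and our online auctions do not need to know it.

## 3 The Lower Bound

THEOREM 3.1. *For every $\epsilon\in(0,1)$ there are constants $\kappa,C>0$ such that, for all $h\ge3$, $\alpha\ge1$, $t\ge2$ and $0<\delta\le1/2$,*
$$c^*\ \ge\ \min\Big\{(1-\epsilon)\ln\Lambda,\ \frac{\kappa}{\delta\ln^2(1/\delta)}\Big\}-C.$$

The proof occupies this section. We may assume $\epsilon\le1/100$. Set $K=12/\epsilon^2$ and $\kappa=\epsilon/(252K^2)$, and let $\lambda$ be the minimum in the theorem.

Fix a $(t,\delta)$-truthful online auction that is $c$-competitive above $\alpha$. We prove that $c\ge(1-9\epsilon)\lambda$ whenever $\lambda$ is sufficiently large in terms of $\epsilon$. The theorem then follows by adjusting the constants. Note that $e^\lambda\le h^{1-\epsilon}$ and $\lambda\le1/\delta$. Put
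$$H=3\ln\lambda,\qquad z=e^{1/H}\le1+\epsilon.$$

### 3.1 Slots and Valuations

Let $u=\lfloor t/2\rfloor$. The input consists of $N$ *slots*, with $N$ chosen later. A slot is a group of $u$ consecutive bidders with a common valuation. Its utility and payment are averages over its members. Any two slots together contain at most $t$ bidders.

Most slots have valuation 1, and the others typically have valuations near a hidden *level* $p$. We draw $\ln p$ uniformly from the interval of length $\lambda$ that ends at $\ln(h/H)$. Thus $p\ge he^{-\lambda}/H\ge h^{\epsilon/2}$.

Let $\Xi$ have density
$$f(s)=\epsilon e^{-s}+\frac{1-\epsilon}{\epsilon}\,\mathbf 1[1\le s\le1+\epsilon],\qquad s>0.$$
Then $E[\Xi]\le1+\epsilon$ and $\epsilon e^{-s}\le f(s)\le(4/\epsilon)e^{-s}$.

Given $p$, define a valuation $X$ as follows. With probability $\epsilon$, let $X=1$. Otherwise let $X=p\Xi$ if $1<p\Xi\le Hp$, and $X=1$ if not. On $(1,Hp]$, the variable $X$ has density $f_p(x)=(1-\epsilon)f(x/p)/p$. With $I=(1,Hp/z]$, it has three properties:

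* **(P1)** $\Pr[X\ge x]\le Kp\,f_p(x)$ for $1<x\le Hp$.
* **(P2)** $E[g(zX)\mathbf 1[X\in I]]\le K\,E[g(X)]$ for every nonnegative $g$.
* **(P3)** $\Pr[X\ge p]\ge1-2\epsilon$ and $\Pr[X>Hp/z]\le e^{-H}$.

Property (P1) follows from the bounds on $f$. For (P2), if $s\le H$ then $s-s/z\le1$, and so $f(s/z)\le(4e/\epsilon)e^{-s}\le Kf(s)$. Property (P3) follows from the definition and $H/z\ge H-1$.

### 3.2 The Influence of One Slot

Fix $p$ throughout this subsection. The first lemma is a quantitative form of the argument that resistance to pairs forces posted prices [8, 12].

LEMMA 3.1. *Fix the seed, two slots $i<i'$, and valuations in $[1,Hp]$ for all slots except $i$. Let $g(x)$ be the utility of slot $i'$ when slot $i$ has valuation $x$. Call $x$ bad if some set of bidders in these two slots then has a profitable deviation, and good otherwise. Then*
$$E\,|g(X)-g(1)|\le2KHp\cdot\Pr[X\text{ is bad}].$$

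*Proof.* We have $0\le g\le Hp$. If 1 is bad, then $\Pr[X\text{ is bad}]\ge\epsilon$ and the claim is immediate. Assume that 1 is good.

Let $q(x)$ be the fraction of slot $i$ that wins at valuation $x$, and let $U(x)$ be its utility. Take good values $x$ and $x'$. At valuation $x$, the two slots do not gain when slot $i$ bids $x'$. At valuation $x'$, slot $i$ alone does not gain by bidding $x$. Hence
$$U(x)+g(x)\ge U(x')+(x-x')q(x')+g(x'),$$
$$U(x')\ge U(x)+(x'-x)q(x).$$
Adding these, and then exchanging the roles of $x$ and $x'$, gives
$$|g(x')-g(x)|\le(x'-x)\big(q(x')-q(x)\big).\tag{1}$$
In particular, $q$ is nondecreasing on the good values.

Let $\mu(x)$ be the Lebesgue measure of the bad values in $[1,x]$. Given a good $x$ and $\eta>0$, cut $[1,x]$ into intervals of length at most $\eta$, and choose a good point from each interval that has one. Together with 1 and $x$, these points form a chain with gaps at most $\mu(x)+2\eta$. Summing (1) along the chain and letting $\eta\to0$ gives $|g(x)-g(1)|\le\mu(x)$.

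By (P1),
$$E[\mu(X)]=\int_{\text{bad}}\Pr[X\ge x]\,dx\le Kp\Pr[X\text{ is bad}].$$
Bad values of $X$ contribute at most $Hp\Pr[X\text{ is bad}]$ more, and $K+H\le2KH$. ∎

A *schedule* is a finite increasing sequence $\tau_1<\dots<\tau_M$ of positive integers. It defines a random input. Each slot $\tau_j\le N$ receives an independent copy $X_j$ of $X$, and every other slot has valuation 1.

Let $B_j$ be the event that some set of at most $t$ bidders in slots $1,\dots,\tau_j$ has a profitable deviation, with $B_0=\emptyset$. Because the auction is online, $B_j$ depends only on the seed and these slots. The events $B_j$ increase with $j$, and each has probability at most $\delta$.

For $\tau_j<i\le N$, consider the input in which slots $\tau_1,\dots,\tau_j$ have valuations $X_1,\dots,X_j$, slot $i$ has valuation $y$, and all other slots have valuation 1. Let $W_j(i,y)$ be the utility of slot $i$ on this input. In particular, $W_0(i,y)$ is its utility when all other slots have valuation 1. Define the *influence*
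$$\psi(\tau_{\le j};i)=E\big[\mathbf 1[\neg B_{j-1}]\cdot|W_j(i,X)-W_{j-1}(i,X)|\big],$$
where $X$ is a fresh draw. Set $\psi(\tau_{\le j};i)=0$ for $i>N$. For fixed $p$, this number depends only on $\tau_1,\dots,\tau_j$ and $i$.

LEMMA 3.2. *Let $\Delta=4KHp\delta$. For every schedule,*
$$\sum_{j<M}\psi(\tau_{\le j};\tau_{j+1})\le\Delta.\tag{2}$$

*Proof.* We may assume $\tau_M\le N$. In the $j$th term, let $X_{j+1}$ serve as the fresh draw. Condition on the seed and on all valuations except $X_j$. This determines whether $B_{j-1}$ occurs.

Apply Lemma 3.1 to slots $\tau_j$ and $\tau_{j+1}$. The two utilities being compared are $g(X_j)$ and $g(1)$, and if $X_j$ is bad then $B_{j+1}$ occurs. Therefore
$$\psi(\tau_{\le j};\tau_{j+1})\le2KHp\,\Pr[B_{j+1}\setminus B_{j-1}].$$
These probabilities sum to at most $2\Pr[B_M]\le2\delta$. ∎

### 3.3 A Random Schedule

Inequality (2) concerns only consecutive entries, so an auction might try to evade it by reacting after a delay. The following schedule limits what any delay can achieve.

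LEMMA 3.3. *For all integers $r,m\ge1$ there is a random schedule with*
$$E[M]=rm,\qquad E[M^2]\le2(rm)^2,\qquad E[\tau_M]\le16^rm,$$
*that has the following property. If a nonnegative function $\psi$ satisfies (2) for all schedules, then*
$$E\sum_{j<k\le M}\psi(\tau_{\le j};\tau_k)\le3rm^2\Delta.$$

*Proof.* All geometric variables below are independent and take values in $\{1,2,\dots\}$. The schedule consists of $r$ runs of consecutive integers, the first starting at 1. Each run has geometric length with mean $m$. For $l<r$, the distance $G_l$ from the last entry of run $l$ to the first entry of run $l+1$ is geometric with mean $L_l=16^{r-l}m$. The moment bounds follow directly, using that each run length has second moment at most $2m^2$.

Reveal the schedule one entry at a time, together with the run containing that entry. Condition on the history up to an entry $j$, which lies in run $l$. The number $J$ of further entries in this run is such that $J+1$ is geometric with mean $m$. By (2), every value of $\psi$ is at most $\Delta$. So the terms with $k$ in the same run contribute at most $m\Delta$ in expectation.

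Now suppose $l<r$. Put $\theta=1/L_l$ and $\pi(x)=\theta(1-\theta)^{x-1}$. Since $\Pr[J=0]=1/m$,
$$\Pr[\tau_{j+1}=\tau_j+x]\ge\pi(x)/m\qquad\text{for all }x\ge1.\tag{3}$$

Let $M'$ be the number of entries in later runs, and let $Y=J+M'+\sum_{l<l'<r}G_{l'}$. Each such entry equals $\tau_j+G_l+Y_k$ for an offset $0\le Y_k\le Y$. The offsets, $M'$ and $Y$ are independent of $G_l$. The expected number of these entries equal to $\tau_j+x$ is therefore at most
$$\pi(x)\,E[M'(1-\theta)^{-Y}]\le\pi(x)\sqrt{2(rm)^2\,E[(1-\theta)^{-2Y}]}.\tag{4}$$

A geometric variable $G$ with mean $\nu<1/(2\theta)$ satisfies
$$E[(1-\theta)^{-2G}]=\frac1{1-\nu(2\theta-\theta^2)}\le\frac1{1-2\theta\nu}.$$
The variable $Y+1$ is a sum of independent geometric variables whose means total at most
$$(r-l+1)m+L_l/15\le L_l/4.$$
Using $\prod(1-a_i)\ge1-\sum a_i$, we get $E[(1-\theta)^{-2Y}]\le2$. Thus (4) is at most $2rm\,\pi(x)$.

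Comparing with (3), the terms with $k$ in a later run contribute at most $2rm^2$ times the conditional expectation of $\psi(\tau_{\le j};\tau_{j+1})$. Sum over $j$ and apply (2). The total is at most $rm\cdot m\Delta+2rm^2\Delta$. ∎

### 3.4 Bounding the Revenue

We next pass from utilities to payments. If earlier slots have little influence on a slot, the auction earns little more from it than by guessing the level.

LEMMA 3.4. *Fix a schedule and an entry $\tau_k\le N$, and let $P_k$ be the payment of slot $\tau_k$. With expectations taken over $p$ as well,*
$$E\Big[\frac{P_k-1}{p}\Big]\le\frac z\lambda+He^{-H}+4H^2\delta+2KH\sum_{j<k}E\Big[\frac{\psi(\tau_{\le j};\tau_k)}p\Big].$$

*Proof.* First fix $p$. Write $W=W_{k-1}(\tau_k,\cdot)$ and $W^0=W_0(\tau_k,\cdot)$, and let $P(y)$ be the slot's payment at valuation $y$. For $y\in I$ define
$$DW(y)=\frac{W(zy)-zW(y)}{z-1},$$
and define $DW^0$ in the same way. Since $0\le W^0(y)\le y$ and $z-1\ge1/H$, we have $|DW^0(y)|\le H^2p$.

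A slot with valuation $zy$ that bids $y$ obtains utility $zW(y)+(z-1)P(y)$. Let $A_y$ be the event that this deviation is profitable, so that $\Pr[A_y]\le\delta$. Outside $A_y$ we have $P(y)\le DW(y)$. Also $P(y)\le Hp$ always. So for all $y\in I$,
$$P(y)\le DW^0(y)+\mathbf 1[\neg B_{k-1}]\,|DW(y)-DW^0(y)|+2H^2p\,\mathbf 1[B_{k-1}\cup A_y].\tag{5}$$

Substitute $y=X_k$ and take expectations. By (P3), valuations outside $I$ contribute at most $1+Hpe^{-H}$ to $E[P_k]$. The last term of (5) contributes at most $4H^2p\delta$. By (P2), the middle term contributes at most
$$H(K+z)\,E\big[\mathbf 1[\neg B_{k-1}]\,|W(X_k)-W^0(X_k)|\big]\le2KH\sum_{j<k}\psi(\tau_{\le j};\tau_k).$$
Here we telescoped from $W_0$ to $W_{k-1}$ and used $B_{j-1}\subseteq B_{k-1}$.

It remains to handle the first term of (5). Let $V(y)\in[0,1]$ be the mean of $W^0(y)/y$ over the seed. This function does not depend on $p$. After division by $p$, the first term contributes
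$$\frac{(1-\epsilon)z}{z-1}\,E\big[\Xi\,\big(V(zp\Xi)-V(p\Xi)\big)\,\mathbf 1[1/p<\Xi\le H/z]\big].$$

Now average over $p$. For fixed $\Xi$, the indicator restricts $\ln p$ to an interval. Multiplication by $z$ shifts this interval by $1/H$. The integral of $V(zp\Xi)-V(p\Xi)$ with respect to $\ln p$ is therefore at most $1/H$. Hence the average is at most
$$\frac{(1-\epsilon)z}{z-1}\cdot\frac{1+\epsilon}{H\lambda}\le\frac z\lambda.\qquad∎$$

*Proof of Theorem 3.1.* Set
$$r=\Big\lfloor\frac\epsilon4\log_{16}h\Big\rfloor,\qquad m=\Big\lceil\frac{\alpha He^\lambda}{\epsilon ur}\Big\rceil,\qquad N=\Big\lceil\frac{2\cdot16^rm}{\epsilon^2}\Big\rceil.$$
Draw the schedule of Lemma 3.3 independently of $p$. Let $Q=urmp$. The choice of $m$ ensures that $\alpha h\le\epsilon Q$ at every level.

By Markov's inequality, $\Pr[\tau_M>N]\le\epsilon^2/2$. By Cauchy–Schwarz, $E[M\,\mathbf 1[\tau_M>N]]\le\epsilon rm$. Considering the fixed price $p$ and using (P3), we get $E[\mathcal F\mid p]\ge(1-3\epsilon)Q$. On every input, the auction's expected revenue is at least $(\mathcal F-\alpha h)/c$. Thus
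$$E[R/Q]\ge(1-4\epsilon)/c.$$

On the other hand, $R\le uN+u\sum_{k:\tau_k\le N}(P_k-1)$. Apply Lemma 3.4 to each entry, and Lemmas 3.2 and 3.3 at each level. This gives
$$E[R/Q]\le\frac z\lambda+\frac N{rmh^{\epsilon/2}}+He^{-H}+28K^2H^2m\delta.\tag{6}$$

The second term of (6) is at most $3h^{-\epsilon/4}/\epsilon^2$, and the third equals $3\lambda^{-3}\ln\lambda$. For large $\lambda$, each is at most $\epsilon/\lambda$.

For the last term, $u\ge t/3$ and $\ln\Lambda\ge(1+\epsilon)\lambda$ give
$$m\delta\le\delta+O_\epsilon(He^\lambda/\Lambda)\le\delta+O_\epsilon(He^{-\epsilon\lambda}).$$
Since $\lambda\le1/\delta$, we also have $H^2\delta\le9\delta\ln^2(1/\delta)\le9\kappa/\lambda$. By the choice of $\kappa$, the last term of (6) is at most $2\epsilon/\lambda$ for large $\lambda$.

Therefore $(1-4\epsilon)/c\le(1+5\epsilon)/\lambda$, and so $c\ge(1-9\epsilon)\lambda$. ∎

## 4 Collusion-Resistant Auctions

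### 4.1 Simple Auctions

We use the standard continuous form of the random price auction of [1]. For $1\le h'\le h$, let $L=1+\ln(h/h')$. The auction $S(h')$ posts a single price. This price equals $h'$ with probability $1/L$, and has density $1/(Ls)$ on $(h',h]$. A bidder with valuation $v\ge h'$ pays $v/L$ in expectation, and no bid affects the price. In particular, $S(1)$ shows that $c^*\le1+\ln h$.

The same auction converts an additive loss into a competitive ratio.

LEMMA 4.1. *Suppose that for every $h'\in(1,h]$ there is an auction for the range $[1,h']$ with $E[R]\ge\mathcal F/c_0-dh'$. Then there is an auction for $[1,h]$ whose ratio above $\alpha$ is at most $1+2c_0+\ln^+(2c_0d/\alpha)$. It is online, or $(t,\delta)$-stable, if the given auctions are.*

*Proof.* Let $h'=\min\{h,\alpha h/(2c_0d)\}$. If $h'\le1$, use $S(1)$.

Otherwise, consider an input with $\mathcal F\ge\alpha h$. If the optimal price is at least $h'$, then $S(h')$ earns at least $\mathcal F/L$. If it is less than $h'$, then the given auction, run on the bids $\min\{b_i,h'\}$, earns at least $\mathcal F/c_0-dh'\ge\mathcal F/(2c_0)$. Choose between the two with probabilities proportional to $L$ and $2c_0$. The resulting ratio is at most $L+2c_0$. Capping bids and mixing auctions preserve both listed properties. ∎

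PROPOSITION 4.1. $c^*=O(1/\delta)$.

*Proof.* Blum and Hartline [2] give an incentive-compatible online auction with $E[R]\ge\mathcal F/c_0-dh$ on every input, for absolute constants $c_0$ and $d$. Lemma 4.1 turns it into one that is $O(1)$-competitive above 1. Run that auction with probability $\delta$, and otherwise post the price 1. ∎

### 4.2 Offline Consensus Auction

The following bound applies the consensus estimates of Goldberg and Hartline [7, 8]. We include it to make the comparison in our parameters.

PROPOSITION 4.2. *For $0<\delta\le1/2$, there is a $(t,\delta)$-stable offline auction with ratio $\ln^+(t/(\alpha\delta))+O(1)$ above $\alpha$.*

*Proof.* For $0\le k\le\lceil\log_2h\rceil$, let $F_k$ be the revenue of the price $h2^{-k}$. Round $F_k$ down to a uniformly shifted grid of spacing $8th2^{-k/2}/\delta$. Offer bidder $i$ the price with the largest rounded revenue, computed with $b_i$ replaced by 1 and with ties broken by index.

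Changing $t$ bids moves $F_k$ by at most $th2^{-k}$. So, except with probability $\sum_k(\delta/4)2^{-k/2}\le\delta$, no such change alters any rounded value. In that case no coalition of size at most $t$ can alter its prices. Moreover, all bidders see one price, whose revenue is at least $\mathcal F/2-8th/\delta$. Thus $E[R]\ge\mathcal F/4-4th/\delta$, and Lemma 4.1 applies. ∎

### 4.3 Online Alarm Auction

Our online auction observes the bids only through *alarms*. An alarm rings when a given price would have earned roughly a target amount. Alarms are a variant of the sparse vector technique [6], analyzed here for exact agreement under a common seed. The auction then follows a perturbed leader, as in [2, 10].

THEOREM 4.1. *For all $\epsilon\in(0,1)$, $h>1$, $t\ge1$ and $0<\delta\le1/2$, there is a $(t,\delta)$-stable online auction such that, on every input,*
$$E[R]\ge(1-\epsilon)\mathcal F-O_\epsilon\big(th\ln(3h)/\delta\big).$$

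*Proof.* It suffices to obtain the factor $1-7\epsilon$ for $\epsilon\le1/7$. Let $\ell=1+\ln(2h/\epsilon)$.

The *credit* of a bid $b$ at a price $p\in[1,h]$ is $p\,\mathbf 1[b\ge p]+\epsilon$. An alarm with price $p$ and target $\sigma$ keeps the total credit $x$ of the bids since it was started. Let $\beta=\epsilon\sigma/\ell$ and
$$\rho(x)=\begin{cases}0,&x<\sigma,\\(\epsilon/\beta)\,e^{(x-\sigma)/\beta},&x\ge\sigma.\end{cases}$$
After adding the credit of bid $i$, the alarm rings and stops if $\xi_i<\rho(x)$. The $\xi_i$ are independent and uniform on $(0,1)$.

LEMMA 4.2. *Suppose $\beta\ge2tp$. On every finite bid sequence:*

*(a) The alarm's total is at least $\sigma$ if it rings.*

*(b) Its expected total, when it rings or the bids end, is at most $(1+\epsilon)\sigma$.*

*(c) Except with probability $13tp/\beta$, no change of at most $t$ bids alters whether or when it rings.*

*Proof.* Part (a) is immediate.

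For (b), let $x^*=\sigma+\beta\ln(2p/\epsilon)$. Each step that ends with total at least $x^*$ rings with probability at least $2p/\beta$. The expected number of such steps is therefore at most $\beta/(2p)$, and each adds at most $2p$. So the expected total is at most $x^*+\beta\le\sigma+\beta\ell$.

For (c), let $x_i$ be the total after step $i$. Changing $t$ bids moves it by at most $w=tp$. Call step $i$ *critical* if the alarm has not rung earlier and $\rho(x_i-w)\le\xi_i<\rho(x_i+w)$. If no step is critical, no such change has any effect. There are three cases.

* A step with $x_i<\sigma-w$ is never critical.
* At most $3w/\epsilon$ steps have $\sigma-w\le x_i<\sigma+w$, because every credit is at least $\epsilon$. Each is critical with probability at most $\rho(\sigma+2w)\le e\epsilon/\beta$. Together they contribute at most $9w/\beta$.
* If $x_i\ge\sigma+w$, then $\rho(x_i+w)=e^{2w/\beta}\rho(x_i-w)$. The probability that step $i$ is critical is then at most $e^{2w/\beta}-1\le4w/\beta$ times the probability that the alarm rings at step $i$. The alarm rings at most once, so these steps contribute at most $4w/\beta$. ∎

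**The auction.** For $0\le k\le\lceil(\ln h)/\epsilon\rceil$, define
$$p_k=\max\{1,he^{-\epsilon k}\},\qquad\eta_k=\frac{\epsilon^3}{1+\epsilon k},\qquad\phi_k(y)=a\,e^{\eta_ky}.$$
Here $a=C_0\,th\ell/(\delta\epsilon^8)$, for a sufficiently large absolute constant $C_0$.

For each $k$, run alarms at price $p_k$ one after another, with targets
$$\sigma_{k,j}=\phi_k(j+1)-\phi_k(j),\qquad j=0,1,\dots.$$
The seed contains one uniform variable for each pair of a price index and a bidder. It also contains independent exponential variables $Z_k$ with mean $1/\epsilon$. If $J_k$ alarms of index $k$ have rung so far, the *score* of $k$ is $\phi_k(J_k+Z_k)$. The next bidder is offered the price with the highest score. Ties have probability zero.

**Stability.** We have
$$\sum_j\frac1{\sigma_{k,j}}=\frac1{a(e^{\eta_k}-1)(1-e^{-\eta_k})}\le\frac1{a\eta_k^2}.$$
Since $p_k\le2he^{-\epsilon k}$, the bounds in Lemma 4.2(c) sum over all alarms to at most
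$$\frac{13t\ell}{\epsilon a}\sum_k\frac{p_k}{\eta_k^2}\le\frac{26th\ell}{\epsilon^7a}\sum_k(1+\epsilon k)^2e^{-\epsilon k}=O\Big(\frac{th\ell}{\epsilon^8a}\Big).$$
Choose $C_0$ so that this is at most $\delta$. Then every alarm also satisfies $\beta\ge2tp$.

Given its starting time on the original bids, each alarm uses fresh uniform variables. So with probability at least $1-\delta$, no alarm has a critical step. By induction on $j$, every change of at most $t$ bids then leaves all starting and ringing times unchanged. It therefore leaves all prices unchanged.

**Revenue.** Condition on the ringing times, which are independent of the $Z_k$. Process the rings in time order, breaking ties by $k$. The ring of alarm $(k,j)$ raises the score of $k$ by $e^{\eta_kZ_k}\sigma_{k,j}$.

Define the real number $y_{k,j}$ so that $\phi_k(j+y_{k,j})$ is the highest other score just before this ring. This number does not depend on $Z_k$. Hence
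$$\Pr[Z_k>y_{k,j}]\ge e^{-\epsilon}\Pr[Z_k>y_{k,j}-1].\tag{7}$$

Scores never decrease. So if $Z_k>y_{k,j}$, then $k$ was the leader for every bidder counted by alarm $(k,j)$. Distinct alarms with this property count disjoint sets of bidders, and the credit of each such bidder is her payment plus $\epsilon$. By Lemma 4.2(a),
$$R+\epsilon n\ge\sum_{\text{rings}}\sigma_{k,j}\,\mathbf 1[Z_k>y_{k,j}].\tag{8}$$

Let $\mathcal G$ be the event that $\eta_kZ_k\le\epsilon$ for all $k$. It fails with probability at most $\sum_ke^{-k-1/\epsilon}\le\epsilon$. Fix an index $k^*$ whose price earns at least $e^{-\epsilon}\mathcal F$, and let $J$ be the final value of $J_{k^*}$.

On $\mathcal G$, the highest score starts at no more than $ae^\epsilon$ and ends at no less than $\phi_{k^*}(J)$. A ring can raise it only if $Z_k>y_{k,j}-1$. Therefore
$$e^\epsilon\sum_{\text{rings}}\sigma_{k,j}\,\mathbf 1[Z_k>y_{k,j}-1]\ge\mathbf 1[\mathcal G]\,\big(\phi_{k^*}(J)-ae^\epsilon\big).\tag{9}$$
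Combining (7), (8) and (9) gives
$$E[R]+\epsilon n\ge e^{-2\epsilon}(1-\epsilon)\,E[\phi_{k^*}(J)]-a.$$

Finally, the totals of the alarms $(k^*,0),\dots,(k^*,J)$ add up to at least $e^{-\epsilon}\mathcal F$. Apply Lemma 4.2(b) to each alarm, conditioned on its starting time. This yields
$$e^{-\epsilon}\mathcal F\le(1+\epsilon)\,E\sum_{j\le J}\sigma_{k^*,j}\le(1+\epsilon)\,E[\phi_{k^*}(J+1)]\le e^{2\epsilon}E[\phi_{k^*}(J)].$$
Since $n\le\mathcal F$, we conclude that $E[R]\ge(1-7\epsilon)\mathcal F-a$. ∎

Theorem 4.1 with $\epsilon=1/2$, together with the results of Section 4.1, gives the counterpart of Theorem 3.1.

COROLLARY 4.1. $c^*\le\min\{\ln^+\Lambda+O(1),\ O(1/\delta)\}$.

Since $c^*\ge1$, the two bounds agree within a factor $O(\log^2(1/\delta))$ for all parameters. They are tight in the following two senses.

COROLLARY 4.2. *For every $c>1$ there are $\delta_0,h_0>0$ with the following property. For $t\ge2$, $0<\delta\le\delta_0$ and $h\ge h_0$, the infimum of the $\alpha$ above which some $(t,\delta)$-truthful online auction is $c$-competitive is $\Theta_c(t\log h/\delta)$.*

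*Proof.* For the upper bound, use Theorem 4.1 with $1-2\epsilon=1/c$. For the lower bound, use Theorem 3.1 with $\epsilon=1/2$. If $\delta_0$ is small, the second term of the minimum exceeds $c+C$, so $\Lambda\le e^{2(c+C)}$. If $h_0$ exceeds this constant, then $t\ln h/(\alpha\delta)\le e^{2(c+C)}$. ∎

COROLLARY 4.3. *Fix $\alpha\ge1$ and $t\ge2$. As $h\to\infty$ with $0<\delta\le(\ln\ln h)^{-2}$,*
$$c^*=(1+o(1))\min\{\ln h,\ \ln\ln h+\ln(1/\delta)\}.$$

*Proof.* The displayed minimum is $\ln\Lambda+O(1)$, and it tends to infinity. It is also at most $\delta^{-1/2}+\ln(1/\delta)$, which is $o\big(1/(\delta\ln^2(1/\delta))\big)$. Apply Theorem 3.1 with arbitrarily small $\epsilon$, and Corollary 4.1. ∎

## 5 Future Work

When $\delta$ is fixed and $h$ grows, our bounds differ by a factor of order $\log^2(1/\delta)$. This factor comes from the exponential tail of the valuations in Section 3.1, and we do not know whether it can be removed. We have also not optimized the dependence on $\epsilon$ in Theorem 4.1.

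Two changes to the model seem worth studying. Our auction uses the bound $h$, and a seller who must discover the range may pay a further cost. One could also disregard coalitions whose gain is below some threshold. Lemma 3.1 makes use of very small gains, and it would be useful to know how large the threshold must be for the factor $\log h$ to disappear.
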